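\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Eul}{\mathbb{C}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{A short proof of asymptotic normality for the log-moment
estimators of the Linnik distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Cahoy's theorem that the log-moment estimators
of the Linnik L$(\alpha,\gamma)$ parameters are asymptotically normal.
One exchange of expectations shows that a log-transformed Linnik
variable and a log-transformed exponential variable have the same law
once independent logistic terms are added. All the constants then follow
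from the additivity of cumulants. No stable law, mixture representation
or previously known Linnik moment is needed.
\end{abstract}

\section{Introduction}

The Linnik L$(\alpha,\gamma)$ family \cite{lin63} is a heavy-tailed
extension of the Laplace law that serves as a model for financial
returns \cite{koz01}. A random variable $L$ belongs to it if its
characteristic function (ch.f.) is
\begin{equation}\label{chf}
\psi(\lambda)=\E e^{i\lambda L}=\frac{1}{1+|\gamma\lambda|^{\alpha}},
\qquad \lambda\in\mathbb{R},
\end{equation}
for some index $0<\alpha\le 2$ and scale $\gamma>0$.

Jacques, R\'emillard and Theodorescu \cite{jrt99} estimated $\alpha$ and
$\gamma$ from the empirical ch.f., and Kozubowski \cite{koz01} used
fractional moments. Both methods have tuning constants. Cahoy
\cite{cah12} removed these by matching the mean and variance of
$L'=\log|L|$. The main theorem of \cite{cah12}, in its Section 4, states
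that the resulting estimators satisfy
\begin{equation}\label{main}
\begin{split}
\sqrt n\,(\hat\alpha-\alpha)&\dto
N\left[0,\ \frac{\alpha^2(13\alpha^4+20\alpha^2+64)}{80}\right],\\
\sqrt n\,(\hat\gamma-\gamma)&\dto
N\left[0,\ \frac{\pi^2\gamma^2(\alpha^2+4)}{12\alpha^2}\right].
\end{split}
\end{equation}

The work in \eqref{main} lies in finding four moments of $L'$, since the
Linnik density is in general not elementary. The proof in \cite{cah12}
starts from Devroye's stable representation \cite{dev90} and quotes the
fractional moments of the symmetric stable law \cite{bkk04,zol86}. It
expands their logarithm to fourth order, exponentiates the series,
combines the resulting raw log-moments with those of the exponential
law, and finally centers them. The later paper \cite{cw18} builds on the
same stable log-moments. Working with log-cumulants, as is done for
stable laws in \cite{arg19}, shortens the algebra, but a fractional
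moment formula still has to be proved first.

Our aim is to obtain \eqref{main}, for every $0<\alpha\le2$ and
$\gamma>0$, straight from \eqref{chf}. The point is that $\psi$ is a
logistic survival function on the logarithmic scale. We combine this
with two classical devices. One is Parseval's relation for
characteristic functions \cite[Section XV.3]{fel71}. The other is the
reading of a transform as a survival function, which was used for
positive stable laws by Shanbhag and Sreehari \cite{ss77}; see also
\cite[Section 3.2]{pit18} and, in work on the Linnik law,
\cite[Lemma 2]{kz16}.

Section 2 proves an identity in law for $L'$ and reads off its
cumulants. Section 3 recalls the estimators, and Section 4 completes the
proof of \eqref{main}, in joint form. Section 5 compares the argument
with the known ones, and Section 6 closes with some remarks.

\section{A logistic identity for the random variable $L$}

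Let $L$, $D$ and $V$ be independent, where $L$ satisfies \eqref{chf},
$D$ has the Laplace density $e^{-|x|}/2$, and $V$ is standard logistic.
Thus
\[
\E e^{i\lambda D}=\frac1{1+\lambda^2},\qquad
\Prob(V>v)=\frac1{1+e^{v}},
\]
and $Z=|D|$ is standard exponential. Write $L'=\log|L|$ and
$Z'=\log Z$, with $\log 0=-\infty$.

\begin{result}\label{res}
We have $\Prob(L=0)=0$, and
\begin{equation}\label{id}
L'-\frac V2\ \stackrel{d}{=}\ \log\gamma+Z'-\frac V\alpha .
\end{equation}
\end{result}

\begin{proof}
Fix $x\in\mathbb{R}$ and put $t=e^{-x}$. Conditioning on $L$ in the
first two equalities and on $D$ in the last two, we get
\[
\Prob\Bigl(L'-\frac V2<x\Bigr)
=\E\frac1{1+t^2L^2}
=\E e^{itLD}
=\E\frac1{1+(\gamma tZ)^\alpha}
=\Prob\Bigl(\log\gamma+Z'-\frac V\alpha<x\Bigr).
\]
The left side is at least $\Prob(L=0)$, and the right side tends to $0$
as $x\to-\infty$. Both claims follow.
\end{proof}

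If $\E e^{qX}$ is finite for $q$ near $0$, the $k$th cumulant of $X$ is
the $k$th derivative of $\log\E e^{qX}$ at $q=0$. Since
$\E e^{qZ'}=\Gamma(1+q)$, the classical series
\[
\log\Gamma(1+q)=-\Eul q+\sum_{k\ge2}\frac{\zeta(k)}{k}(-q)^k,
\qquad |q|<1,
\]
where $\Eul$ is Euler's constant, says that the cumulants of $Z'$ are
\[
c_1=-\Eul,\qquad c_k=(-1)^k(k-1)!\,\zeta(k)\quad(k\ge2).
\]

\begin{proposition}\label{prop}
The variable $L'$ has finite moments of all orders, and its cumulants
are
\begin{equation}\label{cum}
\kappa_1=\log\gamma-\Eul,\qquad
\kappa_k=
\begin{cases}
c_k, & k\ge3\text{ odd},\\
c_k\,\bigl(1+2\alpha^{-k}-2^{1-k}\bigr), & k\text{ even}.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
For independent copies $Z_1,Z_2$ of $Z$ we have
$\Prob(Z_1>e^vZ_2)=\E\exp(-e^vZ_2)=1/(1+e^v)$, so
$V\stackrel{d}{=}\log Z_1-\log Z_2$. Hence $\E e^{qV}$ is finite for
$|q|<1$, and the $k$th cumulant of $V$ is $0$ for odd $k$ and $2c_k$ for
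even $k$. By \eqref{id} and independence,
\begin{equation}\label{mgf}
\E e^{qL'}\;\E e^{-qV/2}=\gamma^q\;\E e^{qZ'}\;\E e^{-qV/\alpha}<\infty,
\qquad |q|<\min(1,\alpha).
\end{equation}
Every factor is positive, so $\E e^{qL'}$ is finite near $0$, and $L'$
has all moments. Taking logarithms in \eqref{mgf} and differentiating
$k$ times at $0$ gives \eqref{cum}.
\end{proof}

\section{The Method-of-Moments (MoM) estimators}

As $c_2=\pi^2/6$, $c_3=-2\zeta(3)$ and $c_4=\pi^4/15$, formula
\eqref{cum} gives
\begin{equation}\label{four}
\kappa_2=\frac{\pi^2(\alpha^2+4)}{12\alpha^2},\qquad
\kappa_3=-2\zeta(3),\qquad
\kappa_4=\frac{\pi^4(7\alpha^4+16)}{120\alpha^4}.
\end{equation}
The mean of $L'$ is $\kappa_1$, and its central moments of orders two,
three and four are $\kappa_2$, $\kappa_3$ and $\kappa_4+3\kappa_2^2$.

Let $L_1,L_2,\ldots$ be independent copies of $L$, and put
\[
\hat\mu=\frac1n\sum_{j=1}^n\log|L_j|,\qquad
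\hat\sigma^2=\frac1n\sum_{j=1}^n\bigl(\log|L_j|-\hat\mu\bigr)^2 .
\]
Solving $\kappa_2=\hat\sigma^2$ and $\kappa_1=\hat\mu$ for the
parameters yields the estimators of \cite{cah12},
\begin{equation}\label{est}
(\hat\alpha,\hat\gamma)=\mathbf g(\hat\sigma^2,\hat\mu),\qquad
\mathbf g(s,m)=\left(\frac{\pi}{\sqrt{3(s-\pi^2/12)}},\
e^{m+\Eul}\right).
\end{equation}
For $s\le\pi^2/12$ we set the first coordinate of $\mathbf g$ equal to
$2$. This choice plays no role below, because $\kappa_2>\pi^2/12$.

\section{Joint asymptotic normality of $\hat\alpha$ and $\hat\gamma$}

As in \cite{cah12}, the last step is the delta method
\cite[Chapter 7]{fer96}: if $\sqrt n(T_n-\theta)\dto N[0,\Sigma]$ and a
measurable map $\mathbf g$ is continuously differentiable near $\theta$,
with Jacobian $J$ at $\theta$, then
$\sqrt n\bigl(\mathbf g(T_n)-\mathbf g(\theta)\bigr)\dto
N[0,J\Sigma J^{\mathrm T}]$.

\begin{theorem}\label{thm}
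For every $0<\alpha\le2$ and $\gamma>0$, as $n\to\infty$,
\[
\sqrt n\begin{pmatrix}\hat\alpha-\alpha\\ \hat\gamma-\gamma\end{pmatrix}
\dto N[0,W],\qquad
W=\begin{pmatrix}
\dfrac{\alpha^2(13\alpha^4+20\alpha^2+64)}{80}&
\dfrac{3\zeta(3)\alpha^3\gamma}{\pi^2}\\[3mm]
\dfrac{3\zeta(3)\alpha^3\gamma}{\pi^2}&
\dfrac{\pi^2\gamma^2(\alpha^2+4)}{12\alpha^2}
\end{pmatrix}.
\]
In particular, \eqref{main} holds.
\end{theorem}

\begin{proof}
Put $Y_j=\log|L_j|-\kappa_1$, and let $\overline Y$ be the mean of
$Y_1,\ldots,Y_n$. Then
\[
\sqrt n\begin{pmatrix}\hat\sigma^2-\kappa_2\\
\hat\mu-\kappa_1\end{pmatrix}
=\frac1{\sqrt n}\sum_{j=1}^n
\begin{pmatrix}Y_j^2-\kappa_2\\ Y_j\end{pmatrix}
-\begin{pmatrix}\sqrt n\,\overline Y^{\,2}\\ 0\end{pmatrix}.
\]
The last term tends to $0$ in probability, since
$\E\bigl(\sqrt n\,\overline Y^{\,2}\bigr)=\kappa_2/\sqrt n$. By the
central limit theorem, the left side converges in law to $N[0,\Sigma]$,
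where
\[
\Sigma=\begin{pmatrix}\kappa_4+2\kappa_2^2&\kappa_3\\
\kappa_3&\kappa_2\end{pmatrix}.
\]
From \eqref{four},
\[
\kappa_4+2\kappa_2^2
=\pi^4\,\frac{3(7\alpha^4+16)+5(\alpha^2+4)^2}{360\alpha^4}
=\frac{\pi^4(13\alpha^4+20\alpha^2+64)}{180\alpha^4}.
\]
Because $3(\kappa_2-\pi^2/12)=\pi^2/\alpha^2>0$, the map $\mathbf g$ in
\eqref{est} is smooth near $(\kappa_2,\kappa_1)$. At that point its
value is $(\alpha,\gamma)$ and its Jacobian is
$J=\operatorname{diag}\bigl(-3\alpha^3/(2\pi^2),\,\gamma\bigr)$. The
delta method applies, and $J\Sigma J^{\mathrm T}=W$.
\end{proof}

The limit law is centered, which is the sense in which \cite{cah12}
shows the estimators to be asymptotically unbiased. The theorem also
implies consistency. Since $W$ is continuous in $(\alpha,\gamma)$ on
$(0,\infty)^2$ and has positive diagonal, Slutsky's lemma shows that
each of the intervals
\[
\hat\alpha\pm z_{\varepsilon/2}
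\sqrt{\frac{\hat\alpha^2(13\hat\alpha^4+20\hat\alpha^2+64)}{80n}},
\qquad
\hat\gamma\pm z_{\varepsilon/2}
\sqrt{\frac{\pi^2\hat\gamma^2(\hat\alpha^2+4)}{12\hat\alpha^2n}}
\]
of \cite{cah12} has coverage probability tending to $1-\varepsilon$.
Here $0<\varepsilon<1$, and $z_{\varepsilon/2}$ is the upper
$\varepsilon/2$ point of $N[0,1]$.

\section{Comparison with earlier derivations}

Written out, \eqref{mgf} reads
\begin{equation}\label{mellin}
\E|L|^q=\gamma^q\,\Gamma(1+q)\,
\frac{\Gamma(1+q/\alpha)\,\Gamma(1-q/\alpha)}
{\Gamma(1+q/2)\,\Gamma(1-q/2)},\qquad |q|<\min(1,\alpha).
\end{equation}
This is a form of the known fractional moment formula; see \cite{koz01},
\cite[Proposition 1]{cah12} and \cite[Example B.20]{jan12}. It is
equivalent to \eqref{id}, so we claim no new distributional fact. What
we offer is the direct proof of Result~\ref{res}, which we have not seen
elsewhere, and its use for \eqref{main}. We know of three other routes
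to \eqref{mellin}, and each has an ingredient that is absent above.

The first passes through stable laws, by the representation in
\cite{dev90} or by that of Korolev and Zeifman \cite[Theorem 2]{kz16}.
The latter writes $L/\gamma$ as a Laplace variable times the square root
of a ratio of positive stable variables. Together with the identity of
\cite{ss77} it also yields \eqref{id}, and it is the earlier work
closest to ours. This route needs a representation theorem and then a
separate result on the stable factors.

The second uses the Laplace scale mixture of Kotz and Ostrovskii
\cite{ko96}, for $\alpha<2$. One must prove the mixture formula and then
evaluate the moments of its mixing density.

The third expresses $\E|L|^q$ as a multiple of
$\int_0^\infty(1-\psi(\lambda))\lambda^{-1-q}\,d\lambda$; see
\cite{lh18} for formulas of this kind and \cite{arg19} for their use
with log-cumulants. One must evaluate this integral and its normalizing
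constant. The integral diverges for $q\le0$, so a further argument is
needed to control the lower tail of $L'$ and to differentiate at $q=0$.

In Section 2, the single display proving Result~\ref{res} takes the
place of these steps. It controls both tails of $L'$ and treats all
$0<\alpha\le2$ together. The raw log-moments that occupy most of
Section 3 of \cite{cah12} are never computed.

\section{Concluding remarks}

Theorem~\ref{thm} rests on Fubini's theorem, the cumulants of the
logarithm of an exponential variable, and standard large-sample theory.
The proof also explains why the mean and the third central moment of
$L'$ do not depend on $\alpha$, which in \cite{cah12} appears only after
cancellation. In \eqref{id} the index enters solely through a symmetric
term, so it cannot affect any odd cumulant.

The same exchange of expectations applies to related families. Suppose
that $L$ has the generalized Linnik ch.f.\
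$(1+|\gamma\lambda|^\alpha)^{-\delta}$, $\delta>0$, studied in
\cite{cw18}. The proof of Result~\ref{res} then gives \eqref{id} with
the $V$ on the right replaced by a variable with survival function
$(1+e^v)^{-\delta}$. For the symmetric stable ch.f.\
$\exp(-|\gamma\lambda|^\alpha)$, that $V$ is replaced by an independent
copy of $Z'$.

\end{document}
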